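\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Psp}{\Phi^{\mathrm{sp}}_X}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A converse to the uncertainty principle]{On a converse to the uncertainty principle for $k$-Hadamard operators and the symmetric norms that admit a Donoho--Stark bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42A38, 15B34, 46B45, 94A12}
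\keywords{Uncertainty principles, $k$-Hadamard matrices, symmetric norms, network flows}

\begin{abstract}
Ayoush showed that the Donoho--Stark principle for approximate supports in $\ell^p$ holds for special $k$-Hadamard matrices when $1\le p\le2$, fails for $p>2$, and fails for all $p>1$ without speciality. We study how far these results can be extended when the order of the matrix is unrestricted. First we give an explicit criterion for two vectors, padded with zeros, to be of the form $(v,Av)$ with $A$ a $k$-Hadamard matrix. It determines the best possible $k$ within a factor $4/3$, and within a factor $4$ for special matrices. Next we classify the symmetric norms for which, at some fixed error level, the product of approximate support sizes must tend to infinity with $k$. Without speciality these are the norms equivalent to $\ell^1$. For special matrices we characterize both these norms and those with a bound linear in $k$. In particular, the principle fails for the Lorentz norms $\ell^{2,q}$, $1\le q<2$, although they lie between $\ell^2$ and every $\ell^p$ with $p<2$.
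\end{abstract}

\maketitle

\section{Introduction}

Donoho and Stark \cite{DS} proved that a non-zero function $f$ on $\Z_n$ satisfies $\abs{\supp(f)}\,\abs{\supp(\widehat f)}\ge n$, and that a bound of the same order persists if a part of small Euclidean norm is discarded from $f$ and from $\widehat f$. We will measure the discarded part in an arbitrary symmetric norm.

By a \emph{vector} we mean a finitely supported complex sequence, and we identify $\C^n$ with a subspace of $\C^{n+1}$ by appending a zero. Thus an equation $Av=w$ may involve a matrix much larger than the supports of $v$ and $w$. We write $v[E]$ for the vector equal to $v$ on $E$ and to zero elsewhere.

\begin{definition}\label{def:supp}
A norm $\norm\cdot_X$ on the space of all vectors is \emph{symmetric} if it is unchanged when coordinates are permuted or multiplied by numbers of modulus one, and the standard basis vectors have norm $1$. We put
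\[
\abs{\supp^X_\ve(v)}=\min\bigl\{\abs E:\ \norm{v[E^c]}_X\le\ve\norm v_X\bigr\},
\]
and write $\abs{\supp^p_\ve(v)}$ when $X=\ell^p$.
\end{definition}

Wigderson and Wigderson \cite{WW} extended many uncertainty principles from the Fourier transform to the following class. The term `special' comes from \cite{DLP} and \cite{Ay}.

\begin{definition}\label{def:kH}
Let $k>0$. A matrix $A\in\C^{m\times n}$ is \emph{$k$-Hadamard} if its entries have modulus at most $1$, $A^*A$ is invertible and $\norm{(A^*A)^{-1}}_{\infty\to\infty}\le1/k$. It is \emph{special} if, in addition, it is square and $A^*A=kI$.
\end{definition}

Consider the inequality
\begin{equation}\label{eq:DS}
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ \ge\ k\,(1-\ve-\eta)^p,
\end{equation}
where $v\ne0$, $\ve,\eta\ge0$ and $\ve+\eta\le1$. It holds for $p=1$ and all $k$-Hadamard matrices (\cite{WW}, Theorem~3.17), and for $p=2$ and all special ones (\cite{WW}, Theorem~3.20). The remaining cases were settled by Ayoush.

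\begin{thm}[\cite{Ay}, Thms.~1.7, 1.8 and Prop.~1.9]\label{thm:Ay}
For $1\le p\le2$, inequality \eqref{eq:DS} holds for all special $k$-Hadamard matrices. It fails in this class for $p>2$, and in the class of square $k$-Hadamard matrices for $p>1$, even if $k$ on the right is replaced by any function of $k$ tending to infinity.
\end{thm}

To see how much more can be true, with or without speciality, one should know which pairs $(v,Av)$ occur at all. Our first result describes them up to a factor $4/3$ in $k$. For non-zero $v,w$ put
\begin{equation}\label{eq:kappa}
\kappa(v,w)=\min_{E,\Sigma:\ v[E]\ne0}\
\frac{\norm{v[E]}_1\norm{w[\Sigma]}_1+\norm{w[\Sigma^c]}_2^2}{\norm{v[E]}_2^2}.
\end{equation}

\begin{thm}\label{thm:pairs}
Let $v,w$ be non-zero vectors and $k>0$.
\begin{enumerate}
\item[(i)] If $w=Av$ for a $k$-Hadamard matrix $A$, then
\[
\norm w_\infty\le\norm v_1\qquad\text{and}\qquad\kappa(v,w)\ge\tfrac34k.
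\]
\item[(ii)] If $\norm w_\infty\le\norm v_1$ and $\kappa(v,w)\ge k$, then $w=Av$ for a square $k$-Hadamard matrix $A$ of some order. Its columns can be chosen pairwise orthogonal.
\end{enumerate}
The constant $\frac34$ in \textup{(i)} cannot be increased, and the assumption in \textup{(ii)} cannot be relaxed to $\kappa(v,w)\ge ck$ with $c<1$.
\end{thm}

A special matrix multiplies Euclidean lengths by $\sqrt k$, so in that case we work with unit vectors $f,g$ of $\ell^2$. Put
\begin{equation}\label{eq:mu}
\mu(f,g)=\max_{E,\Sigma:\ f[E]\ne0,\ g[\Sigma]\ne0}\
\frac{\norm{f[E]}_2^2+\norm{g[\Sigma]}_2^2-1}{\norm{f[E]}_1\norm{g[\Sigma]}_1}.
\end{equation}

\begin{thm}\label{thm:special}
Let $\norm f_2=\norm g_2=1$ and $k>0$. A special $k$-Hadamard matrix $A$ of some order with $Af=\sqrt k\,g$ exists if $k\,\mu(f,g)^2\le1$, and only if $k\,\mu(f,g)^2\le4$. Neither of the constants $1$ and $4$ can be improved.
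\end{thm}

Consequently, every dimension-free uncertainty principle valid for all matrices of one of the two classes follows from the corresponding necessary condition, at the cost of a factor $4/3$ or $4$ in $k$. Theorem~\ref{thm:special} also gives, within a factor $2$, the least coherence of two orthonormal bases (of a space of any finite dimension) in which one vector has two prescribed lists of coefficients.

Both theorems are proved in Section~\ref{sec:pairs}. The necessary conditions are easy. They are variants of the estimate of Jodeit and Torchinsky \cite{JT} for operators of types $(1,\infty)$ and $(2,2)$, and the use of $\ell^1$ and $\ell^2$ norms in place of cardinalities appears in \cite{BLM}. Interpolation theory provides converses to that estimate; see Lemma~2.2 of Saucedo and Tikhonov \cite{ST}, who also prove that the Fourier transform is extremal for rearrangement-invariant norm bounds among such operators. These converses produce an operator with two bounded norms. Here we need a matrix whose inverse is controlled too, and in Theorem~\ref{thm:special} an exact multiple of a unitary matrix. We obtain it by reading the numerator in \eqref{eq:kappa} as part of the capacity of a cut in a network.

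Next we use these results to extend Theorem~\ref{thm:Ay} to all symmetric norms. For $0<\ve<1$ let
\[
\Phi_{X,Y}(k,\ve)=\min\ \abs{\supp^X_\ve(v)}\,\abs{\supp^Y_\ve(Av)},
\]
the minimum being taken over square $k$-Hadamard matrices of all orders and all $v\ne0$. Let $\Psp(k,\ve)$ be the same minimum over special matrices, with $Y=X$.

\begin{thm}\label{thm:general}
Let $X,Y$ be symmetric norms and $0<\ve<1$. If there is a constant $C$ such that
\begin{equation}\label{eq:XY}
\norm x_1\le C\norm x_X\quad\text{and}\quad\norm x_2\le C\norm x_Y\qquad\text{for all }x,
\end{equation}
then $\Phi_{X,Y}(k,\ve)\to\infty$ as $k\to\infty$. Otherwise $\Phi_{X,Y}(k,\ve)=1$ for every $k>0$.
\end{thm}

For $X=Y$ this leaves only the norms equivalent to $\ell^1$. The two sides play different roles: the Euclidean norm is admissible for $Av$, provided that $v$ is measured in $\ell^1$.

For special matrices the answer depends on how the norm treats sparse and flat unit vectors. For an integer $m\ge1$ and a real $s>0$ put
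\begin{align*}
h(m)&=\max\bigl\{\norm x_X:\ \norm x_2=1,\ \abs{\supp(x)}\le m\bigr\},\\
t(s)&=\inf\bigl\{\norm u_X:\ \norm u_2=1,\ \norm u_\infty\le s^{-1/2}\bigr\}.
\end{align*}

\begin{thm}\label{thm:norms}
Let $X$ be a symmetric norm.
\begin{enumerate}
\item[(i)] There are $\ve\in(0,1)$ and $c>0$ with $\Psp(k,\ve)\ge ck$ for all $k>0$ if and only if there is $C$ with $h(m)\le C\,t(m)$ for all $m\ge1$.
\item[(ii)] There is $\ve\in(0,1)$ with $\Psp(k,\ve)\to\infty$ as $k\to\infty$ if and only if $t$ is unbounded or $X$ is equivalent to $\ell^2$. For every other symmetric norm and every $\ve\in(0,1)$ the function $\Psp(\cdot,\ve)$ is bounded.
\end{enumerate}
\end{thm}

For $X=\ell^p$ we have $h(m)=t(m)=m^{1/p-1/2}$ if $p\le2$, and $t=0$ if $p>2$, which accounts for the threshold in Theorem~\ref{thm:Ay}. Theorems~\ref{thm:general} and \ref{thm:norms} are proved in Sections~\ref{sec:general} and \ref{sec:norms}.

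Finally, in Section~\ref{sec:lorentz} we exhibit two phenomena that do not occur in the $\ell^p$ scale. Let $x_1^*\ge x_2^*\ge\cdots$ be the moduli of the coordinates of $x$, and for $1\le q<2$ let
\[
\norm x_{2,q}=\Bigl(\sum_{j\ge1}j^{q/2-1}(x_j^*)^q\Bigr)^{1/q}
\]
be the norm of the Lorentz space $\ell^{2,q}$. Recall that $\ell^p\subset\ell^{2,q}\subset\ell^2$ for every $p<2$, so this norm lies between norms for which \eqref{eq:DS} holds for special matrices.

\begin{prop}\label{prop:lorentz}
\textup{(i)} Let $X=\ell^{2,q}$ with $1\le q<2$, and $0<\ve<1$. There is $m$ such that for every sufficiently large $n$ some non-zero $f\colon\Z_n\to\C$ satisfies $\abs{\supp^X_\ve(f)}\le m$ and $\abs{\supp^X_\ve(\widehat f)}\le m$.

\textup{(ii)} For every $\gamma\in(0,1)$ there is a symmetric norm $X$ such that, for each fixed $\ve\in(0,1)$, we have $\log\Psp(k,\ve)\asymp(\log k)^\gamma$ as $k\to\infty$.
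\end{prop}

The last section contains remarks on the Landau--Pollak inequality, on computing $\kappa$ and on the order of our matrices.

\section{Notation and preliminaries}

Coordinates are indexed by $0,1,2,\dots$, the standard basis vectors are $e_j$, and $\one_n=e_0+\dots+e_{n-1}$. A \emph{unit} vector is one of Euclidean norm $1$. We let $\F_n=(e^{-2\pi ijl/n})_{j,l}$ be the Fourier matrix, which is special $n$-Hadamard, and $F_n=n^{-1/2}\F_n$. For $n\ge k$ the matrix $\sqrt k\,F_n$ is special $k$-Hadamard, so the minima $\Phi_{X,Y}$ and $\Psp$ are taken over non-empty sets. We write $a\asymp b$ if $a/b$ lies between two positive constants, which may depend on the norm and on $\ve$.

A symmetric norm is a non-decreasing function of the modulus of each coordinate, and $\norm x_\infty\le\norm x_X\le\norm x_1$. Hence the minimum in Definition~\ref{def:supp} is attained on a set carrying the largest coordinates of $v$. For $v\ne0$ and $\ve<1$ it is at least $1$, and by the triangle inequality
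\begin{equation}\label{eq:head}
\norm{v[E^c]}_X\le\ve\norm v_X\quad\Longrightarrow\quad\norm v_X\le\frac{\norm{v[E]}_X}{1-\ve}.
\end{equation}

The functions $h$ and $t$ are finite and non-decreasing, $h\ge1$, and
\begin{equation}\label{eq:copies}
t(rs)\le\sqrt r\,t(s)\qquad(s>0,\ r=1,2,\dots).
\end{equation}
Indeed, if $u$ is admissible for $t(s)$, then the sum of $r$ disjointly supported copies of $u/\sqrt r$ is admissible for $t(rs)$. Note also that $t(1)=\inf_{x\ne0}\norm x_X/\norm x_2$.

We use the max-flow min-cut theorem \cite{FF}: in a finite directed network with non-negative real capacities, the largest value of a flow from the source to the sink equals the least capacity of a cut separating them.

\section{Proofs of Theorems \ref{thm:pairs} and \ref{thm:special}}\label{sec:pairs}

\subsection{The necessary condition}

\begin{lem}\label{lem:nec}
Let $A$ be $k$-Hadamard and $w=Av$. Then $\sqrt k\norm v_2\le\norm w_2$, and for all $E,\Sigma$,
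\begin{equation}\label{eq:nec}
k\norm{v[E]}_2^2\le\norm{v[E]}_1\norm{w[\Sigma]}_1+\sqrt k\,\norm{v[E]}_2\norm{w[\Sigma^c]}_2 .
\end{equation}
\end{lem}

\begin{proof}
Let $G=A^*A$ and $L=G^{-1}A^*$, so that $Lw=v$. Each column of $L$ is the image under $G^{-1}$ of a vector with entries bounded by $1$, so the entries of $L$ are bounded by $1/k$. The matrix $LL^*=G^{-1}$ is Hermitian, and its spectral radius is at most $\norm{G^{-1}}_{\infty\to\infty}\le1/k$. Thus $\norm L_{2\to2}\le k^{-1/2}$, which gives the first claim. For the second, apply these two bounds to the respective terms in
\[
\norm{v[E]}_2^2=\bigl\langle L(w[\Sigma]),v[E]\bigr\rangle+\bigl\langle L(w[\Sigma^c]),v[E]\bigr\rangle .\qedhere
\]
\end{proof}

\subsection{First step of the construction: a flow}

We begin with the block of $A$ that acts between the supports of $v$ and $w$. The argument is of the supply--demand type familiar from \cite{Ga}.

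\begin{lem}\label{lem:flow}
Let $v,w\in\R^n$ be non-zero and non-negative, with $\norm w_\infty\le\norm v_1$ and $\kappa(v,w)\ge k$. Then there are $B\in[0,1]^{n\times n}$ and $D=\diag(d_j)$, with $d_j\ge k$ for all $j$ and $d_j=k$ when $v_j=0$, such that
\[
Bv=w,\qquad B^{\!\top}w=Dv,\qquad\norm{BD^{-1/2}}_{2\to2}\le1 .
\]
\end{lem}

\begin{proof}
Let $V=\supp(v)$ and $W=\supp(w)$. Form a network whose vertices are a source, a sink and disjoint copies of $V$ and $W$. For $j\in V$ and $i\in W$, join the source to $j$ with capacity $kv_j^2$, join $j$ to $i$ with capacity $v_jw_i$, and join $i$ to the sink with capacity $w_i^2$.

The source side of a cut consists of the source, a set $E\subseteq V$ and a set $W\setminus\Sigma$ with $\Sigma\subseteq W$. Its capacity is
\[
k\norm{v[E^c]}_2^2+\norm{v[E]}_1\norm{w[\Sigma]}_1+\norm{w[\Sigma^c]}_2^2 ,
\]
and this is at least $k\norm v_2^2$ because $\kappa(v,w)\ge k$. Hence some flow saturates all arcs leaving the source. Write its value on the arc from $j$ to $i$ as $B'_{ij}v_jw_i$, where $0\le B'_{ij}\le1$. Conservation at $j$ and at $i$ gives
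\[
\sum_{i\in W}B'_{ij}w_i=kv_j,\qquad\sum_{j\in V}B'_{ij}v_j\le w_i .
\]
If all entries of the $i$th row were raised to $1$, the last sum would become $\norm v_1\ge w_i$. By continuity there are $B_{ij}\in[B'_{ij},1]$ with $\sum_{j\in V}B_{ij}v_j=w_i$. Put $B_{ij}=0$ outside $W\times V$, and let $d_j=(B^{\!\top}w)_j/v_j\ge k$ for $j\in V$ and $d_j=k$ otherwise. Then $Bv=w$ and $B^{\!\top}w=Dv$.

The norm bound is Schur's test. By the Cauchy--Schwarz inequality,
\[
\abs{(Bx)_i}^2\le\Bigl(\sum_{j\in V}B_{ij}v_j\Bigr)\sum_{j\in V}B_{ij}\frac{\abs{x_j}^2}{v_j}
=w_i\sum_{j\in V}B_{ij}\frac{\abs{x_j}^2}{v_j},
\]
and summing over $i$ we get $\norm{Bx}_2^2\le\sum_jd_j\abs{x_j}^2$.
\end{proof}

\subsection{Second step of the construction: a flat dilation}

We now take the Halmos dilation \cite{Ha} of a contraction and spread its new entries over many coordinates.

\begin{lem}\label{lem:dilation}
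Let $T\in\R^{n\times n}$ satisfy $\norm T_{2\to2}\le1$, and let $r\ge4$ be a power of $4$. Then $T$ is the upper left block of an orthogonal matrix of order $n(1+r)$ whose other entries have modulus at most $2/\sqrt r$.
\end{lem}

\begin{proof}
Put $S_1=(I-TT^{\!\top})^{1/2}$ and $S_2=(I-T^{\!\top}T)^{1/2}$. Since $TS_2=S_1T$, the matrix
\[
U_0=\begin{pmatrix}T&S_1\\S_2&-T^{\!\top}\end{pmatrix}
\]
is orthogonal. Let $H$ be the tensor power of $\frac12\one_4\one_4^{\!\top}-I_4$ of order $r$, and let $\xi=\one_r/\sqrt r$. Then $H$ is orthogonal, its entries are $\pm r^{-1/2}$, and $H\xi=\xi$. On $\R^n\oplus(\R^n\otimes\R^r)$ define
\[
U=\begin{pmatrix}
T&S_1\otimes\xi^{\!\top}\\[2pt]
S_2\otimes\xi&\ -T^{\!\top}\otimes\xi\xi^{\!\top}+I\otimes(H-\xi\xi^{\!\top})
\end{pmatrix}.
\]
This matrix acts as $U_0$ on $\R^n\oplus(\R^n\otimes\xi)$ and as $I\otimes H$ on the orthogonal complement $\R^n\otimes\xi^\perp$, so it is orthogonal. The entries of $U_0$ are bounded by $1$. Therefore the entries of the off-diagonal blocks of $U$ are bounded by $r^{-1/2}$, and those of the lower right block by $r^{-1/2}+2/r\le2r^{-1/2}$.
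\end{proof}

\begin{prop}\label{prop:build}
Let $v,w\ne0$, $\norm w_\infty\le\norm v_1$ and $\kappa(v,w)\ge k$. There is a square matrix $A$ with entries of modulus at most $1$ such that $Av=w$ and $A^*A=\diag(d_j)$, where $d_j\ge k$ for all $j$ and $d_j=k$ when $v_j=0$.
\end{prop}

\begin{proof}
Multiplying $A$ on either side by a diagonal unitary matrix changes neither the moduli of its entries nor a diagonal Gram matrix. So we may assume that $v,w\in\R^n$ are non-negative. Take $B,D$ from Lemma~\ref{lem:flow}, and let $r$ be the least power of $4$ with $r\ge4\max\{1,d_0,\dots,d_{n-1}\}$. Let $U$ be the matrix given by Lemma~\ref{lem:dilation} for $T=BD^{-1/2}$, and put
\[
A=U\begin{pmatrix}D^{1/2}&0\\0&\sqrt k\,I\end{pmatrix}.
\]
The upper left block of $A$ is $B$, the other entries are bounded by $1$ by the choice of $r$, and $A^*A$ has the required form. The first $n$ coordinates of $Av$ form the vector $Bv=w$. The others vanish, because
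\[
\norm{Av}_2^2=\langle Dv,v\rangle=\langle B^{\!\top}w,v\rangle=\norm w_2^2 .\qedhere
\]
\end{proof}

\subsection{Conclusion and sharpness of the constants}

The examples below use the vectors $Re_0+\one_n$, which also underlie the counterexamples in \cite{Ay}.

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Part (ii) follows from Proposition~\ref{prop:build}. In (i), the bound $\norm w_\infty\le\norm v_1$ is immediate. Fix $E,\Sigma$ and put
\begin{equation}\label{eq:abc}
P=k\norm{v[E]}_2^2,\qquad Q=\norm{v[E]}_1\norm{w[\Sigma]}_1,\qquad S=\norm{w[\Sigma^c]}_2^2 .
\end{equation}
By \eqref{eq:nec}, $P\le Q+\sqrt{PS}\le Q+\frac14P+S$. Hence $Q+S\ge\frac34P$, and $\kappa(v,w)\ge\frac34k$.

For $v=e_0+\one_n$ and $w=\F_nv=ne_0+\one_n$ we have $k=n$, while the choice $E=\Sigma=\{0\}$ gives
\[
\kappa(v,w)\le\frac{2(n+1)+(n-1)}4=\frac{3n+1}4 .
\]
So $\frac34$ cannot be increased. For $v=e_0$ and $w=\one_n$ we have $\norm w_\infty=\norm v_1$ and $\kappa(v,w)=n$, and by Lemma~\ref{lem:nec} no $k$-Hadamard matrix with $k>n$ maps $v$ to $w$. This proves the last assertion.
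\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Let $v=f$ and $w=\sqrt k\,g$. In the notation \eqref{eq:abc},
\[
P-S=k\bigl(\norm{f[E]}_2^2+\norm{g[\Sigma]}_2^2-1\bigr),\qquad
Q=\sqrt k\,\norm{f[E]}_1\norm{g[\Sigma]}_1 ,
\]
and $P-S\le0$ whenever $Q=0$. Thus, for $c>0$, we have $\sqrt k\,\mu(f,g)\le c$ exactly when $P-S\le cQ$ for all $E,\Sigma$. Note that $\mu(f,g)>0$, as is seen by taking the full supports.

If $A$ exists, then $P\le Q+\sqrt{PS}\le Q+\frac12(P+S)$. So $P-S\le2Q$, and $k\,\mu(f,g)^2\le4$.

Conversely, let $k\,\mu(f,g)^2\le1$. Then $P\le Q+S$ for all $E,\Sigma$, that is, $\kappa(v,w)\ge k$. For $E=\supp(v)$ and $\Sigma=\{i\}$ the same inequality reads $\abs{w_i}^2\le\norm v_1\abs{w_i}$, so $\norm w_\infty\le\norm v_1$. The matrix of Proposition~\ref{prop:build} satisfies
\[
\sum_jd_j\abs{v_j}^2=\norm w_2^2=k\norm v_2^2 .
\]
This forces $d_j=k$ on the support of $v$ as well, so $A$ is special.

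For $f=e_0$ and $g=\one_n/\sqrt n$ we have $\mu(f,g)^2=1/n$, and $Af=\sqrt k\,g$ requires $k\le n$. So the constant $1$ is optimal. Finally, let $f$ be the unit vector proportional to $\sqrt n\,e_0+\one_n$. Then $\F_nf=\sqrt n\,f$ and $\abs{f_0}^2=\frac12(1+n^{-1/2})$. The choice $E=\Sigma=\{0\}$ gives $\mu(f,f)\ge2/(\sqrt n+1)$, so $n\,\mu(f,f)^2\to4$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

The positive part follows the template of \cite{WW}, where such arguments for the Fourier transform are traced back to Williams. The negative part reduces to computing $\kappa$ for two pairs.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume \eqref{eq:XY}. Let $w=Av$, and let sets $E,\Sigma$ of sizes $m,l$ realize the two approximate supports. By \eqref{eq:head} and Lemma~\ref{lem:nec},
\begin{gather*}
\norm w_\infty\le\norm v_1\le\frac C{1-\ve}\norm{v[E]}_X\le\frac{C\sqrt m}{1-\ve}\norm v_2,\\
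\sqrt k\,\norm v_2\le\norm w_2\le\frac C{1-\ve}\norm{w[\Sigma]}_Y\le\frac{C\norm{\one_l}_Y}{1-\ve}\norm w_\infty .
\end{gather*}
Hence $m\norm{\one_l}_Y^2\ge C^{-4}(1-\ve)^4k$. The left-hand side is at most $(ml)^2$, so $\Phi_{X,Y}(k,\ve)\to\infty$. (For $Y=\ell^2$ it equals $ml$, and the bound is linear in $k$.)

Suppose that the first inequality in \eqref{eq:XY} fails for every $C$. Then there is $x$ with $x_0=0$, $\norm x_1=k$ and $\norm x_\infty\le\norm x_X\le\ve$. Put $v=e_0+x$ and $w=(k+1)e_0$. We have $\norm w_\infty=\norm v_1$. For every $\Sigma$ the numerator in \eqref{eq:kappa} is at least $(k+1)\norm{v[E]}_1\ge(k+1)\norm{v[E]}_2^2$, so $\kappa(v,w)\ge k$.

Suppose instead that the second inequality fails for every $C$. Then there is $z$ with $z_0=0$, $\norm z_2^2=k$ and $\norm z_\infty\le\norm z_Y\le\ve$. Put $v=e_0$ and $w=e_0+z$. Now $\norm w_\infty=\norm v_1=1$ and $\kappa(v,w)=\norm w_2^2\ge k$.

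In both cases Theorem~\ref{thm:pairs} gives a square $k$-Hadamard matrix with $Av=w$, and the set $\{0\}$ realizes both approximate supports.
\end{proof}

\section{Proof of Theorem \ref{thm:norms}}\label{sec:norms}

\subsection{Two estimates}

Fix a symmetric norm $X$ and $\ve\in(0,1)$. The first lemma bounds $\Psp$ from above by matching the sparse part of each vector with the flat part of the other.

\begin{lem}\label{lem:upper}
Let $x,y,u$ be unit vectors such that
\[
\max\{\norm x_\infty,\norm y_\infty\}\,\norm u_\infty\le k^{-1/2},\qquad
\norm u_X^2\le\ve^2\norm x_X\norm y_X .
\]
Then $\Psp(k,\ve)\le\abs{\supp(x)}\,\abs{\supp(y)}$. In particular,
\begin{equation}\label{eq:upper}
t(k)<\ve\,h(m)\quad\Longrightarrow\quad\Psp(k,\ve)\le m^2 .
\end{equation}
\end{lem}

\begin{proof}
By symmetry we may assume that the support of $u$ is disjoint from those of $x$ and $y$. Choose $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$ and $\beta\norm u_X=\ve\alpha\norm x_X$, and consider the unit vectors
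\[
f=\alpha x+\beta u,\qquad g=\beta y+\alpha u .
\]
The second assumption gives $\alpha\norm u_X\le\ve\beta\norm y_X$. Hence $\abs{\supp^X_\ve(f)}\le\abs{\supp(x)}$ and $\abs{\supp^X_\ve(g)}\le\abs{\supp(y)}$.

We use $a+b-1\le ab$ for $a,b\in[0,1]$, and then $\norm z_2^2\le\norm z_\infty\norm z_1$. For all $E,\Sigma$ this yields
\begin{align*}
&\norm{f[E]}_2^2+\norm{g[\Sigma]}_2^2-1\\
&\quad=\alpha^2\bigl(\norm{x[E]}_2^2+\norm{u[\Sigma]}_2^2-1\bigr)
+\beta^2\bigl(\norm{u[E]}_2^2+\norm{y[\Sigma]}_2^2-1\bigr)\\
&\quad\le k^{-1/2}\bigl(\alpha^2\norm{x[E]}_1\norm{u[\Sigma]}_1+\beta^2\norm{u[E]}_1\norm{y[\Sigma]}_1\bigr)\\
&\quad\le k^{-1/2}\norm{f[E]}_1\norm{g[\Sigma]}_1 .
\end{align*}
So $k\,\mu(f,g)^2\le1$, and Theorem~\ref{thm:special} proves the first claim. For \eqref{eq:upper}, let $x=y$ attain $h(m)$ and let $u$ be admissible for $t(k)$ with $\norm u_X\le\ve h(m)$.
\end{proof}

\begin{lem}\label{lem:lower}
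If $m$ is an integer and $\Psp(k,\ve)\le m\le k$, then
\[
(1-\ve)\,t(k/m)\le\sqrt3\,h(m).
\]
\end{lem}

\begin{proof}
Let $A$ and a unit vector $f$ attain $\Psp(k,\ve)$, and let $g=k^{-1/2}Af$. The matrix $A^*$ is also special and $k^{-1/2}A^*g=f$, so we may assume that $\norm g_X\le\norm f_X$. Let $E$ realize $\abs{\supp^X_\ve(f)}$. Then $\abs E\le m$, $f[E]\ne0$, and by \eqref{eq:head},
\begin{equation}\label{eq:low1}
(1-\ve)\norm g_X\le\norm{f[E]}_X\le h(m)\norm{f[E]}_2 .
\end{equation}

Put $s=k/m$ and $M=\lceil s\rceil\le2s$. Let $\Sigma$ carry the $M$ largest coordinates of $g$, zeros included if necessary. Let $u$ be obtained from $(\abs{g_i})_i$ by replacing the entries on $\Sigma$ by their mean. Since $u$ is an average of permutations of $(\abs{g_i})_i$, we have $\norm u_X\le\norm g_X$. The largest entry of $u$ occurs at least $M$ times, so $\norm u_\infty\le s^{-1/2}\norm u_2$. Therefore
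\begin{equation}\label{eq:low2}
t(s)\norm u_2\le\norm g_X .
\end{equation}
Finally, apply \eqref{eq:nec} to $v=f$, $w=\sqrt k\,g$, and use $\norm{f[E]}_1\le\sqrt m\norm{f[E]}_2$ and $\norm{g[\Sigma]}_1=\sqrt M\norm{u[\Sigma]}_2$. We get
\begin{align*}
\norm{f[E]}_2&\le s^{-1/2}\norm{g[\Sigma]}_1+\norm{g[\Sigma^c]}_2\\
&\le\sqrt2\,\norm{u[\Sigma]}_2+\norm{u[\Sigma^c]}_2\le\sqrt3\,\norm u_2 .
\end{align*}
Together with \eqref{eq:low1} and \eqref{eq:low2} this proves the lemma.
\end{proof}

\subsection{Linear bounds}

Lemma~4.6 of \cite{Ay} shows that concentration in $\ell^p$, $p\le2$, implies concentration in $\ell^2$. We use the same idea for sufficiency. By the necessity part, every symmetric norm with a linear bound admits such a comparison.

\begin{proof}[Proof of Theorem~\ref{thm:norms}\textup{(i)}]
\emph{Sufficiency.} Let $h(m)\le Ct(m)$ for all $m$, and choose $\ve\in(0,1)$ with $\ve/(1-\ve)<1/(16C)$. Let $v$ be a unit vector, $m=\abs{\supp^X_\ve(v)}$, and let $E$ carry the $m$ largest coordinates of $v$. The vector $z=v[E^c]$ satisfies $\norm z_\infty\le m^{-1/2}$. If $\norm z_2>\frac14$, then $z/\norm z_2$ is admissible for $t(m/16)$, and \eqref{eq:copies} gives
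\[
\norm z_X\ge\frac{t(m/16)}4\ge\frac{t(m)}{16}\ge\frac{h(m)}{16C}.
\]
But $\norm z_X\le\frac\ve{1-\ve}h(m)$ by \eqref{eq:head}, a contradiction. Hence
\[
\abs{\supp^2_{1/4}(v)}\le\abs{\supp^X_\ve(v)}\qquad\text{for all }v\ne0 .
\]
Now \eqref{eq:DS} with $p=2$ gives $\Psp(k,\ve)\ge k/4$.

\emph{Necessity.} Let $\Psp(k,\ve)\ge ck$ for all $k$, and fix an integer $r>1/c$. Let $1\le a\le b$ be integers and let $x$ be a unit vector with
\begin{equation}\label{eq:ab}
\abs{\supp(x)}\le b,\qquad\norm x_\infty\le a^{-1/2}.
\end{equation}
Take $y=\one_a/\sqrt a$, $k=rab$, and any unit vector $u$ with $\norm u_\infty\le(rb)^{-1/2}$. The first assumption of Lemma~\ref{lem:upper} holds and its conclusion fails, because $\Psp(k,\ve)>ab$. So the second assumption fails. Taking the infimum over $u$ and using \eqref{eq:copies}, we obtain
\[
\ve^2\norm x_X\norm y_X\le t(rb)^2\le r\,t(b)^2 .
\]
The case $a=b=1$ shows that $t(1)>0$. Since $\norm y_X\ge t(a)$, it follows that
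\begin{equation}\label{eq:block}
\norm x_X\le\frac r{\ve^2}\cdot\frac{t(b)^2}{t(a)}.
\end{equation}
This remains true if $x$ satisfies \eqref{eq:ab} and only $\norm x_2\le1$. Indeed, as $b\ge a$, the moduli of the coordinates can be increased, within the constraints \eqref{eq:ab}, until the vector becomes a unit one.

Now let $x$ be a unit vector attaining $h(m)$. We may assume that it is supported on $\{1,\dots,m\}$ and that $x_1\ge\dots\ge x_m\ge0$, so $x_j\le j^{-1/2}$. The sets
\[
I_\nu=\bigl\{1\le j\le m:\ 2^{-\nu-1}t(m)<t(j)\le2^{-\nu}t(m)\bigr\},\qquad\nu=0,1,\dots,
\]
partition $\{1,\dots,m\}$, and each non-empty one is an interval $\{a,\dots,b\}$. For such an interval $x[I_\nu]$ satisfies \eqref{eq:ab}, and $t(b)^2/t(a)\le2^{1-\nu}t(m)$. Summing \eqref{eq:block} over $\nu$ gives $h(m)\le4r\ve^{-2}\,t(m)$.
\end{proof}

\subsection{Bounds tending to infinity}

\begin{proof}[Proof of Theorem~\ref{thm:norms}\textup{(ii)}]
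If $t$ is unbounded, then for every $\ve\in(0,1)$ and every $m$, Lemma~\ref{lem:lower} shows that $\Psp(k,\ve)>m$ for all large $k$. If $X$ is equivalent to $\ell^2$, then $h$ is bounded and $t(1)>0$, so part (i) applies.

Suppose now that $t_\infty=\sup_st(s)$ is finite and $X$ is not equivalent to $\ell^2$. Then either $h$ is unbounded or $t(1)=0$, and in the latter case $t_\infty=0$ by \eqref{eq:copies}. In both cases, for every $\ve\in(0,1)$ there is $m$ with $t_\infty<\ve h(m)$. By \eqref{eq:upper}, $\Psp(k,\ve)\le m^2$ for all $k$.
\end{proof}

\section{Proposition \ref{prop:lorentz}: The case of Lorentz norms}\label{sec:lorentz}

If $q\ge1$ and $1=\omega_1\ge\omega_2\ge\dots>0$, then $(\sum_j\omega_j(x_j^*)^q)^{1/q}$ is a supremum of weighted $\ell^q$ norms, hence a symmetric norm. Both norms below are of this form.

\begin{proof}[Proof of Proposition~\ref{prop:lorentz}\textup{(i)}]
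Let $n>2^{m+1}$ and
\[
x=\sum_{j=1}^mj^{-1/2}e_{2^j}\in\C^n,\qquad\lambda=\sum_{j=1}^m\frac1j ,
\]
so that $\norm x_2=\lambda^{1/2}$ and $\norm x_{2,q}=\lambda^{1/q}$. The sums $2^i+2^j$, $1\le i\le j\le m$, are distinct modulo $n$. By Parseval's identity, $y=F_nx$ therefore satisfies
\[
\norm y_4^4=n^{-1}\norm{x*x}_2^2\le2n^{-1}\lambda^2 .
\]
Since $y_j^*\le j^{-1/4}\norm y_4$,
\[
\norm y_{2,q}\le\norm y_4\Bigl(\sum_{j=1}^nj^{q/4-1}\Bigr)^{1/q}\le4n^{1/4}\norm y_4\le5\lambda^{1/2}.
\]
Put $f=x+F_n^*x=x+\overline y$. Then $F_nf=x+y$. Each of these two vectors has $\ell^{2,q}$ norm at least $\lambda^{1/q}-5\lambda^{1/2}$, while its part outside $\supp(x)$ has norm at most $5\lambda^{1/2}$. As $q<2$, we have $5\lambda^{1/2}\le\ve(\lambda^{1/q}-5\lambda^{1/2})$ once $m$ is large, independently of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lorentz}\textup{(ii)}]
Choose $\alpha>0$ with $\gamma=\alpha/(\alpha+\frac12)$ and put
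\[
\rho(s)=\Bigl(1+\frac{\log s}{2\alpha}\Bigr)^\alpha,\qquad
\norm x_X=\sum_{j\ge1}j^{-1/2}\rho(j)\,x_j^* .
\]
The weights are non-increasing, since $s\rho'(s)/\rho(s)\le\frac12$ for $s\ge1$. By the Cauchy--Schwarz inequality and its equality case,
\[
h(m)=\Bigl(\sum_{j\le m}\frac{\rho(j)^2}j\Bigr)^{1/2}\asymp(\log2m)^{\alpha+1/2}.
\]
Let $s\ge2$ and $M=\lceil s\rceil$. The vector $\one_M/\sqrt M$ shows that $t(s)\le2\rho(M)$. If $u$ is admissible for $t(s)$, then $\sum_{j\le s/2}(u_j^*)^2\le\frac12$ and $u_j^*\le j^{-1/2}$, so
\[
\norm u_X\ge\sum_{j>s/2}\rho(j)(u_j^*)^2\ge\tfrac12\rho(s/2).
\]
Thus $t(s)\asymp(\log s)^\alpha$ for $s\ge2$.

Condition \eqref{eq:upper} is now met by $m=\lceil\exp(C(\log k)^\gamma)\rceil$ with $C=C(\gamma,\ve)$ large, which gives the upper bound. In particular $\Psp(k,\ve)\le\sqrt k$ for large $k$. Lemma~\ref{lem:lower} with $m=\Psp(k,\ve)$ then yields $(1-\ve)t(\sqrt k)\le\sqrt3\,h(m)$, so $\log2m\ge c(\log k)^\gamma$ with $c=c(\gamma,\ve)>0$.
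\end{proof}

\section{Further remarks}

\subsection{Relation to the Landau--Pollak inequality}

Let $A$ be special, $Af=\sqrt k\,g$ with $f,g$ unit vectors, and put $\varphi_1=\arccos\norm{f[E]}_2$, $\varphi_2=\arccos\norm{g[\Sigma]}_2$. The inequality of Landau and Pollak \cite{LP}, in the form of Lemma~4.7 in \cite{Ay}, says that
\begin{equation}\label{eq:LP}
\abs E\,\abs\Sigma\ge k\cos^2(\varphi_1+\varphi_2)\qquad\text{whenever }\varphi_1+\varphi_2<\pi/2 .
\end{equation}
Unlike the condition in Theorem~\ref{thm:special}, this one has no converse, even up to a constant factor in $k$.

To see this, let $M\ge4$ be an integer, $k=M^2/4$ and
\[
f=\sqrt{1-4/M}\,e_0+\frac2M(e_1+\dots+e_M).
\]
Let $g$ be a unit vector with $g_0=M^{-1/2}$ whose other coordinates are so small that $\norm{g[\Sigma]}_2^2\le2/M$ whenever $\abs\Sigma\le k$. Suppose that $\varphi_1+\varphi_2<\pi/2$. Then $E,\Sigma$ are non-empty and $\norm{f[E^c]}_2<\norm{g[\Sigma]}_2$. So either $\abs\Sigma>k$, or $\abs E>M/2\ge k\cos^2\varphi_2$. Hence $f,g$ satisfy \eqref{eq:LP} for all $E,\Sigma$. On the other hand, a special $k'$-Hadamard matrix with $Af=\sqrt{k'}g$ must have $\sqrt{k'}\,g_0\le\norm f_1\le3$, that is, $k'\le9M=18\sqrt k$.

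\subsection{Computing the criterion}

For fixed $E$, the minimum in \eqref{eq:kappa} is attained at $\Sigma=\{i:\abs{w_i}>\norm{v[E]}_1\}$. If $(E,\Sigma)$ is a minimizing pair and $\kappa=\kappa(v,w)$, then
\[
\sum_{j\in E}\abs{v_j}\bigl(\kappa\abs{v_j}-\norm{w[\Sigma]}_1\bigr)=\norm{w[\Sigma^c]}_2^2\ge0 .
\]
The set $\{j\in\supp(v):\kappa\abs{v_j}\ge\norm{w[\Sigma]}_1\}$ is therefore non-empty and makes the sum at least as large, so it is minimizing too. Hence $\kappa$ can be read off from the sorted coordinates:
\[
\kappa(v,w)=\min_{m\ge1}\frac{\sum_i\abs{w_i}\min\{\abs{w_i},\,v_1^*+\dots+v_m^*\}}{(v_1^*)^2+\dots+(v_m^*)^2}.
\]

\subsection{The order of the matrices}

For $f,g\in\C^n$, the matrix constructed in Theorem~\ref{thm:special} has order at most $17n\max\{1,k\}$. In Theorem~\ref{thm:pairs} the order depends also on the numbers $d_j$, which are at most $\norm w_1/\abs{v_j}$ on the support of $v$. We do not claim that these orders are minimal. In particular, our results do not determine the smallest order of a counterexample to \eqref{eq:DS}, which is explored numerically in Section~6.2 of \cite{Ay}.

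\end{document}
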